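# A Short Proof of the SignSGD Scaling Law in Linear Regression: When Do All Four Terms Appear?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Song and Yun (2026) derived a four-term scaling law from the risk equations of signSGD in the power-law random features (PLRF) model. Their derivation uses a deterministic approximation of a random resolvent, contour integrals, and a phase-by-phase verification of a proxy solution. We give a short proof from the same equations that uses none of these. One trial vector bounds the drift from above, one test vector bounds it from below, and a scalar inequality controls the feedback from the noise. The proof applies to the random sketch itself, simultaneously over training lengths and learning rates. The noise term needs one correction: under slow feature decay, it is too large for runs much shorter than the model size. We show that the formula fails when the noise term dominates such a run, and prove the formula in the remaining cases.

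## 1 Introduction

Neural scaling laws predict the loss of a model from its size $M$ and its number of training steps $N$ (Kaplan et al., 2020). In the PLRF model, such laws can be computed from a feature decay $\alpha$ and a target decay $\beta$. Paquette et al. (2024) did this for SGD. For signSGD with learning rate $\gamma$, and for $\frac12-\alpha<\beta<\frac12+\alpha$, the main result of Kim, Song and Yun (2026, Eq. (12)), henceforth KSY, is

$$
\begin{aligned}
R(M,N,\gamma)\asymp{}&
\underbrace{M^{-2\alpha+\max(0,1-2\beta)}}_{\mathcal A}
+\underbrace{\big(M^{\min(\alpha,1/2)}N\gamma\big)^{-\frac{2(2\alpha+2\beta-1)}{2\alpha-2\beta+1}}}_{\mathcal D_{\rm al}}\\
&+\underbrace{M^{-\frac{6\alpha-1}{2\alpha+1}}(N\gamma)^{-\frac{2(2\alpha-1)}{2\alpha+1}}}_{\mathcal D_{\rm dis}}
+\underbrace{\gamma^2M^{2-\min(1,2\alpha)}}_{\mathcal N}.
\end{aligned}\tag{1}
$$

The terms are the approximation error, the aligned drift, the distorted drift, and the noise. As in Appendix E and Table 2 of KSY, the distorted term is omitted when $\alpha<\frac12$, so we set $\mathcal D_{\rm dis}=0$ there.

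Formula (1) concerns only orders of magnitude, but its derivation passes through a detailed description of a random spectrum. This suggests a question: *can the law be proved without computing that spectrum?*

### 1.1 Our Contribution

1. We prove (1) for the solution of the signSGD risk equations by one argument covering both phases of KSY (Theorem 1). The probabilistic input consists of moment computations and one use of the contraction principle.
2. We work with the actual sketch and its random diagonal preconditioner. We make no deterministic approximation and lose no logarithms.
3. We identify where (1) fails: when $\alpha<\frac12$, $N\ll M$, and $\mathcal N$ dominates the other terms (Proposition 3).

As in KSY, the object analyzed is the ODE system (2). KSY pass from the stochastic iterates to this system by an approximation. We do not prove that approximation.

### 1.2 Related Work

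**SignSGD Dynamics.** The risk equations and their stationary value are due to Xiao et al. (2025). KSY rederived them for the PLRF model, and theirs is the only earlier derivation of (1) that we know. Wang et al. (2026) study a signSGD diffusion with diagonal features and label noise. Lavie et al. (2026) study normalized SGD with random features.

**Scaling Law Theory.** The drift profile in Proposition 2 was found by Paquette et al. (2024) for the deterministic equivalent of the unpreconditioned sketch. Lin et al. (2024) and Chen et al. (2026) obtain matching bounds for the unpreconditioned random sketch when $\alpha>\frac12$ and $\beta<\frac12$. The distorted term does not dominate in that range.

**Origins of the Techniques.** Intrinsic time is used by Li et al. (2025). Paquette et al. (2026) use it to obtain a Volterra equation driven by the square root of the risk, as we do. Chebyshev's integral inequality already appears in KSY's noise estimate. Our trial vector follows the usual comparison of empirical and population covariances in kernel regression (Caponnetto and De Vito, 2007). Lemma 5(b) adapts the small-ball method (Koltchinskii and Mendelson, 2015), and the random-subspace argument of Lemma 5(c) is also used by Chen et al. (2026). Appendix C uses the Schur-product majorization idea of Bapat and Sunder (1985).

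## 2 Problem Setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The vectors $u_{\le m}$ and $u_{>m}$ keep the indicated coordinates of $u$ and set the others to zero. An integer is *dyadic* if it lies in $\{1,2,4,\dots\}$.

Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$, $\beta$, the ratios $d_0,d_1$ below, and a failure probability $\delta$. Between symmetric matrices, these symbols refer to the positive semidefinite order. We assume throughout that $M$ exceeds a constant of the same kind.

### 2.2 Model

Assume $\frac12-\alpha<\beta<\frac12+\alpha$ and $\alpha,\beta\ne\frac12$. Let $d\ge d_0M$ for a fixed $d_0>1$. When $\alpha<\frac12$, let also $d\le d_1M$. Set

$$
\lambda_j=j^{-2\alpha},\qquad H=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad w^*_j=j^{-\beta},\qquad v=H^{1/2}w^*.
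$$

The sketch $S\in\mathbb R^{M\times d}$ has independent centered Gaussian entries of variance $1/M$. Its rotation invariance allows us to take $H$ diagonal. The risk of $\theta\in\mathbb R^M$ is $|H^{1/2}S^\top\theta-v|^2$, with minimizer $\theta^*$ and minimum $L_\perp$. We abbreviate

$$
\mu=\min(\alpha,\tfrac12),\qquad s=2\alpha+2\beta-1\in(0,4\alpha),\qquad h=\operatorname{Tr}H\asymp M^{1-2\mu}.
$$

Thus $v_j^2=j^{-s-1}$ and $\mathcal A=M^{-\min(s,2\alpha)}$.

### 2.3 Representation of the Result

Let
$$
K=SHS^\top,\qquad D=\operatorname{diag}(K)^{1/2},\qquad K_\sigma=\arcsin(D^{-1}KD^{-1}),
$$
where $\arcsin$ acts entrywise. Let $e_1,\dots,e_M$ be orthonormal eigenvectors of $D^{-1/2}KD^{-1/2}$, with eigenvalues $\ell_1\ge\dots\ge\ell_M>0$. Then $u_i=D^{-1/2}e_i$ and $w_i=D^{1/2}e_i$ are the right and left eigenvectors of $D^{-1}K$.

The risk equations of one-pass signSGD started at zero are (KSY, Appendix E.2)

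$$
\frac{dr_i}{dN}=-\frac{4\gamma\ell_i}{\pi\sqrt L}\,r_i+\frac{2\gamma^2}{\pi}\,w_i^\top K_\sigma Ku_i,
\qquad L=L_\perp+\sum_{i=1}^Mr_i,\tag{2}
$$

with $r_i(0)=\langle Ku_i,\theta^*\rangle\langle w_i,\theta^*\rangle$. We write $R(M,N,\gamma)=L(N)$.

## 3 Analyzing the SignSGD Equations

We first rewrite (2) exactly in terms of a sample covariance matrix. The rows $g_1,\dots,g_M$ of $\sqrt M\,SH^{1/2}$ are independent centered Gaussian vectors with covariance $H$, and $D_{kk}=|g_k|/\sqrt M$. Define

$$
b_k=\Big(\frac{\sqrt h}{|g_k|}\Big)^{1/2}g_k,\qquad
A=\frac1M\sum_{k=1}^Mb_kb_k^\top=X^\top X,\qquad
p=\sqrt{M/h}\asymp M^\mu,
$$

where $X$ has rows $b_k^\top/\sqrt M$. The preconditioner is now absorbed into the vectors $b_k$, which are still independent.

Since $D^{-1/2}SH^{1/2}=\sqrt p\,X$, the nonzero eigenvalues of $A$ are $a_i=\ell_i/p$, with unit eigenvectors $X^\top e_i/\sqrt{a_i}$.

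1. **Drift.** The identities $Ku_i=\ell_iw_i$ and $K\theta^*=SHw^*$ give $\langle X^\top e_i/\sqrt{a_i},v\rangle=\sqrt{\ell_i}\langle w_i,\theta^*\rangle$. The square of this number is $r_i(0)$. Also, $L_\perp$ is the squared distance from $v$ to the range of $A$. Hence
$$
F(t):=|e^{-tA}v|^2=L_\perp+\sum_ir_i(0)e^{-2a_it}.
$$

2. **Noise.** Put $\nu_i=\frac\gamma2w_i^\top K_\sigma w_i$. The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $K_\sigma\succeq D^{-1}KD^{-1}$. The diagonal entries of $K_\sigma$ equal $\pi/2$, and $\operatorname{Tr}D=\sum_i\ell_i$. Therefore
$$
\nu_i\ge\frac{\gamma p}2a_i,\qquad \nu:=\sum_i\nu_i=\frac{\pi\gamma p}4\operatorname{Tr}A.\tag{3}
$$

Rescale time by $T=\frac2\pi p\gamma N$, and define the intrinsic time $t$ by $dt/dT=L^{-1/2}$, $t(0)=0$. Substituting $r_i=r_i(0)e^{-2a_it}+\nu_i\xi_i$ turns (2) into

$$
L=F(t)+\sum_i\nu_i\xi_i,\qquad
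\frac{d\xi_i}{dT}=2a_i\Big(1-\frac{\xi_i}{\sqrt L}\Big),\qquad \xi_i(0)=0.\tag{4}
$$

Along a solution, $0\le\xi_i\le2a_iT$ and $L\ge L_\perp$. Almost surely $L_\perp>0$, so the solution is unique and exists for all time.

## 4 Main Results

### 4.1 Loss Formula for Constant Learning Rate

**Theorem 1.** *Let $N_0=1$ if $\alpha>\frac12$, and $N_0=M$ if $\alpha<\frac12$. Fix $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, for all $\gamma>0$ and $N\ge1$ with $M^\mu N\gamma\ge1$,*

$$
\mathcal A+\mathcal D_{\rm al}+\mathcal D_{\rm dis}+\min\Big(1,\frac N{N_0}\Big)\mathcal N
\;\lesssim\;R(M,N,\gamma)\;\lesssim\;
\mathcal A+\mathcal D_{\rm al}+\mathcal D_{\rm dis}+\mathcal N.
$$

*In particular, (1) holds if $\alpha>\frac12$, or if $N\gtrsim M$, or if $\mathcal N\lesssim\mathcal A+\mathcal D_{\rm al}$.*

**Interpretation.** The condition $M^\mu N\gamma\ge1$ says that $\mathcal D_{\rm al}\le1$. It is implicit in (1), because $\mathcal D_{\rm al}$ diverges as $N\gamma\to0$ while the initial risk is bounded.

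The two excluded lines carry logarithms. At $\beta=\frac12$, the proof of Lemma 5(c) gives $L_\perp\gtrsim M^{-2\alpha}\log M$, so (1) cannot hold. At $\alpha=\frac12$, which KSY's model assumptions also omit, $h\asymp\log d$.

All the randomness in Theorem 1 is handled by the following statement, which involves neither $\gamma$ nor $N$. Define

$$
\Phi(t)=\sum_{k=1}^3c_k(1+t)^{-q_k},\qquad
(c_k,q_k)=(\mathcal A,0),\ \Big(1,\frac s{2\alpha}\Big),\ \Big(M^{-2\mu},1-\frac\mu\alpha\Big).
$$

Note that $0\le q_k<2$ for each $k$.

**Proposition 2.** *With probability at least $1-\delta$, we have $\operatorname{Tr}A\asymp h$, $a_1\gtrsim1$, and $F(t)\asymp\Phi(t)$ for all $t\ge0$.*

Appendix A deduces Theorem 1 from Proposition 2, and Appendix B proves the proposition.

### 4.2 Short Runs under Slow Feature Decay

The three alternatives at the end of Theorem 1 cannot be enlarged.

**Proposition 3.** *Let $\alpha<\frac12$. Consider a sequence of parameters with $M\to\infty$, $N\ge1$ and $M^\alpha N\gamma\ge1$. If $N/M\to0$ and $(\mathcal A+\mathcal D_{\rm al})/\mathcal N\to0$, then $R/\mathcal N\to0$ in probability.*

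For example, take $\gamma=M^{\alpha-1}/\log M$ and $N=M^{1-\alpha}$. Then $\mathcal N=(\log M)^{-2}$, and the other terms are polynomially small. The proof is in Appendix C.

## 5 Discussion: Where and Why Is the Proof Shorter?

**The Drift.** KSY replace $|g_k|^2$ by $h$, replace the resolvent of the preconditioned covariance by a deterministic equivalent, and adapt the contour analysis of Paquette et al. (2024). We write $v=Az+\rho$, where $z$ solves the population problem on the first $m$ coordinates. This gives the upper bound at time $m^{2\alpha}$. Testing against the tail of $\rho$ gives the lower bound. The mean of that tail produces the aligned term, and its variance produces the distorted term.

**The Dynamics.** KSY solve an early stage and a limit stage, combine them into a proxy, and check the proxy between consecutive crossover times in each phase. We bound the solution directly. The only property of $\Phi$ that we use is that it is a sum of powers with exponents in $[0,2)$, so no crossover time has to be located.

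**The Noise.** The noise lower bound in Appendix E.3.4 of KSY treats a relaxation factor $1-e^{-x}$ as being of constant order. For $\alpha>\frac12$, the conclusion is correct because the fastest mode carries a fixed share of $\nu$. For $\alpha<\frac12$, most of $\nu$ lies in slow modes, which need about $M$ steps to fill.

**Compute-Optimal Points.** At the points listed in KSY's Table 1 for Phases Aa, Ab, Ac and Ba, one has $\mathcal N\asymp\mathcal D_{\rm al}$. Theorem 1 therefore gives the listed risks. The Phase Ac point has $N\ll M$, so (1) alone does not rule out a better, larger learning rate there.

## 6 Conclusion

The four-term law follows from moment bounds for a sample covariance matrix and a comparison argument in intrinsic time. The same estimates identify the short runs in which its noise term is too large. We have not treated learning-rate schedules, the range $\beta\ge\alpha+\frac12$, or the error between (2) and the stochastic iterates.

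## Appendix A. Derivation of the Scaling Law Formula

**Goal.** We prove Theorem 1 on the event of Proposition 2. The argument is deterministic.

We have $T\asymp M^\mu N\gamma\ge1$, and (3) gives $\nu^2\asymp\gamma^2Mh\asymp\mathcal N$. Define

$$
\psi=\sum_{k=1}^3\big(c_kT^{-q_k}\big)^{2/(2-q_k)}.
$$

The first summand is $\mathcal A$, and the second is $T^{-2s/(4\alpha-s)}\asymp\mathcal D_{\rm al}$. For $\alpha>\frac12$, the third is
$$
M^{-\frac{4\alpha}{2\alpha+1}}\,T^{-\frac{2(2\alpha-1)}{2\alpha+1}}\asymp\mathcal D_{\rm dis}.
$$
For $\alpha<\frac12$, it is $M^{-2\alpha}\le\mathcal A$. It therefore suffices to prove

$$
\psi+\nu^2\min(1,N/N_0)\lesssim L\lesssim\psi+\nu^2.
$$

In A.1 and A.2 we regard $L$ as a function of $t$, so that $T=\int_0^t\sqrt{L(\tau)}\,d\tau$.

### A.1 Lower Bound from the Drift

Since $L\ge F$ and $F$ is nonincreasing, $T\ge t\sqrt{F(t)}$. Also $T\gtrsim1\gtrsim|v|\ge\sqrt{F(t)}$. Hence $1+t\lesssim T/\sqrt{F(t)}$, and for each $k$,

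$$
F(t)\gtrsim c_k(1+t)^{-q_k}\gtrsim c_kT^{-q_k}F(t)^{q_k/2}.
$$

Solving for $F(t)$ and summing over $k$ gives $L\ge F(t)\gtrsim\psi$.

### A.2 Upper Bound

Let $\Psi=\Phi+\nu^2$ and $q=\max_kq_k<2$. For $0<\tau\le t$, we have $\Psi(\tau)\le(t/\tau)^q\Psi(t)$. Therefore

$$
\frac1t\int_0^t\sqrt{\Psi(\tau)}\,d\tau\lesssim\sqrt{\Psi(t)}.\tag{5}
$$

Let $\Theta$ be the maximum of $L/\Psi$ over the run up to step $N$. By (4), $d\xi_i/dt=2a_i(\sqrt L-\xi_i)$. Thus, throughout the run,

$$
\xi_i(t)\le\sqrt\Theta\int_0^t2a_ie^{-2a_i(t-\tau)}\sqrt{\Psi(\tau)}\,d\tau
\le\frac{\sqrt\Theta}t\int_0^t\sqrt{\Psi(\tau)}\,d\tau
\lesssim\sqrt{\Theta\Psi(t)}.
$$

The middle step is Chebyshev's integral inequality: the exponential weight increases in $\tau$ and has integral at most one, while $\Psi$ decreases.

Since $\nu\le\sqrt\Psi$, (4) now gives $L\lesssim(1+\sqrt\Theta)\Psi$. Hence $\Theta\lesssim1+\sqrt\Theta$, and so $\Theta\lesssim1$. Using (5) once more, we obtain

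$$
L\lesssim\Psi(t),\qquad \xi_i\lesssim\sqrt{\Psi(t)},\qquad T\lesssim t\sqrt{\Psi(t)}.\tag{6}
$$

The last inequality yields $\Psi(t)\lesssim\nu^2+\sum_kc_kT^{-q_k}\Psi(t)^{q_k/2}$. Keeping the largest of these four terms and solving for $\Psi(t)$ gives

$$
L\lesssim\Psi(t)\lesssim\nu^2+\psi.\tag{7}
$$

### A.3 Lower Bound from the Noise

Choose $a_*=a_1$ if $\alpha>\frac12$, and $a_*=\operatorname{Tr}A/(2M)$ if $\alpha<\frac12$. In the first case, $a_1\asymp\operatorname{Tr}A\asymp1$. In the second, the eigenvalues below $a_*$ sum to at most $\operatorname{Tr}A/2$. In both cases, (3) gives

$$
\nu_*:=\sum_{a_i\ge a_*}\nu_i\asymp\nu,\qquad
\frac{a_*T}\nu\asymp\frac{a_*N}{\operatorname{Tr}A}\asymp\frac N{N_0}.
$$

Let $\xi=\min_{a_i\ge a_*}\xi_i$, so that $L\ge\nu_*\xi$. Whenever $\xi\le\nu_*/4$, we have $\xi/\sqrt L\le\frac12$. Every index attaining the minimum then satisfies $d\xi_i/dT\ge a_*$, by (4). Consequently $\xi\ge\min(a_*T,\nu_*/4)$, and

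$$
L\ge\nu_*\xi\gtrsim\nu^2\min(1,N/N_0).
$$

This proves Theorem 1. ∎

*Remark.* Appendix K.2 of KSY allows the damping of each mode to be multiplied by a time-dependent factor in $[1,\pi/2]$. Theorem 1 covers this variant. The drift remains nonincreasing and lies between $F(\pi t/2)$ and $F(t)$. The upper bound on $\xi_i$ remains valid, and in A.3 one replaces $\nu_*/4$ by $\nu_*/\pi^2$.

## Appendix B. Derivation of the Drift Estimate

**Goal.** We prove Proposition 2.

**Proof Overview.** It suffices to estimate $F$ at the times $m^{2\alpha}$ with $m$ dyadic. We record moment bounds and three global estimates, study the residual of a trial vector at one scale, and sum the failure probabilities over the scales.

For $1\le m\le M$, put

$$
\varepsilon_m=(m/M)^{2\mu},\qquad
\varphi(m)=m^{-s}+\lambda_m\varepsilon_m,\qquad
P_m=\operatorname{diag}\big(\min(1,(j/m)^\alpha)\big)_{j\le d}.
$$

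Then $m/M\le\varepsilon_m\le1$, $\varphi(m)\ge\varphi(M)\asymp\mathcal A$, and $\Phi(m^{2\alpha})\asymp\varphi(m)$. Summing powers gives

$$
\operatorname{Tr}(P_m^2H)=\sum_j\min(\lambda_j,\lambda_m)\lesssim M\lambda_m\varepsilon_m,
\qquad
\sum_{j>m}\lambda_j\asymp M\lambda_m\varepsilon_m\quad(m\le M/2).\tag{8}
$$

Indeed, $M\lambda_m\varepsilon_m$ equals $m^{1-2\alpha}$ for $\alpha>\frac12$ and $M^{1-2\alpha}$ for $\alpha<\frac12$.

### B.1 Moments of One Row

Let $(g,b)$ be a copy of $(g_1,b_1)$. Put $\Sigma=\mathbb E\,bb^\top$ and $Z=bb^\top-\Sigma$, and define $Z_k$ from $b_k$ in the same way. The law of $b$ is invariant under changing the sign of any coordinate. In particular, $\Sigma$ is diagonal.

**Lemma 4.** *We have $\Sigma\asymp H$ and $\mathbb E\,b(1)^2b(j)^2\gtrsim\lambda_j$ for $j>1$, where $b(j)$ is the $j$th coordinate of $b$. For every fixed matrix $B$ and vector $y$,*

$$
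(\mathbb E|Bb|^8)^{1/4}\lesssim\operatorname{Tr}(BHB^\top),\qquad
(\mathbb E|BZy|^4)^{1/2}\lesssim\operatorname{Tr}(BHB^\top)\;y^\top Hy.\tag{9}
$$

*Proof.* Group the coordinates of $g$ in nines. This gives $|g|^2\ge\sum_{i\le d/9}\lambda_{9i}\chi_i$, where each $\chi_i$ is chi-squared with nine degrees of freedom. Since $\sum_{i\le d/9}\lambda_{9i}\gtrsim h$ and $\mathbb E\chi_i^{-4}<\infty$, Jensen's inequality gives $\mathbb E(h/|g|^2)^4\lesssim1$. Hence

$$
\mathbb E|Bb|^8\le(\mathbb E|Bg|^{16})^{1/2}\big(\mathbb E(h/|g|^2)^4\big)^{1/2}\lesssim\operatorname{Tr}(BHB^\top)^4.
$$

This also gives $\Sigma\lesssim H$. The second bound in (9) follows by applying Hölder's inequality to $Bb\langle b,y\rangle$ and then centering. Finally, Cauchy–Schwarz gives

$$
\Sigma_{jj}\ge\frac{(\mathbb E|g(j)|)^2}{\mathbb E|g|/\sqrt h}\ge\frac2\pi\lambda_j,
\qquad
\mathbb E\,b(1)^2b(j)^2\ge\frac{(\mathbb E|g(1)g(j)|)^2}{\mathbb E|g|^2/h}=\frac4{\pi^2}\lambda_j.\qquad∎
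$$

### B.2 Three Global Estimates

**Lemma 5.** *With probability at least $1-\delta/2$:*

*(a) $\operatorname{Tr}A\asymp h$; (b) $H\lesssim A+\lambda_MI$; (c) $L_\perp\gtrsim\mathcal A$.*

*Proof.* (a) The ratio $\operatorname{Tr}A/h=M^{-1}\sum_k|g_k|/\sqrt h$ has mean $\operatorname{Tr}\Sigma/h\asymp1$ and variance at most $1/M$. So (a) fails with probability $O(1/M)$.

(b) We use the following case of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For independent uniform signs $\zeta_k$ and a bounded set $E\subset\mathbb R^M$,
$$
\mathbb E\sup_{x\in E}\Big|\sum_k\zeta_k|x_k|\Big|\le2\,\mathbb E\sup_{x\in E}\Big|\sum_k\zeta_kx_k\Big|.
$$
For $m\le M$, let

$$
\Delta=\sup_{y^\top(H+\lambda_mI)y\le1}\Big|\frac1M\sum_k|\langle g_k,y\rangle|-\sqrt{2/\pi}\,|H^{1/2}y|\Big|.
$$

Symmetrization, contraction and (8) give

$$
\mathbb E\Delta\le4\,\mathbb E\Big|(H+\lambda_mI)^{-1/2}\frac1M\sum_k\zeta_kg_k\Big|
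\le4\Big(\frac1M\sum_j\frac{\lambda_j}{\lambda_j+\lambda_m}\Big)^{1/2}\lesssim\sqrt{\varepsilon_m}.
$$

Take $m=\lceil cM\rceil$ with $c$ a small constant. By Markov's inequality, $\Delta\le\frac14$ with probability at least $1-\delta/4$. On this event, homogeneity and Cauchy–Schwarz give, for every $y$,

$$
\tfrac12|H^{1/2}y|-\sqrt{\lambda_m}\,|y|\le\frac1M\sum_k|\langle g_k,y\rangle|\le\Big(y^\top Ay\cdot\frac{\operatorname{Tr}A}h\Big)^{1/2}.
$$

Together with (a) and $\lambda_m\asymp\lambda_M$, this proves (b).

(c) Keep only the first $n=\lceil d_0M\rceil\le d$ coordinates in the risk. Then $L_\perp$ is at least $\lambda_n$ times the squared distance from $w^*_{\le n}$ to a uniformly random $M$-dimensional subspace of $\mathbb R^n$. Divided by $|w^*_{\le n}|^2$, this squared distance has the law $\mathrm{Beta}(\frac{n-M}2,\frac M2)$. Its mean is at least $1-1/d_0$ and its variance is at most $1/n$. Thus, with probability $1-O(1/M)$,
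$$
L_\perp\gtrsim\lambda_n\sum_{j\le n}j^{-2\beta}\asymp\mathcal A.\qquad∎
$$

### B.3 The Residual at One Scale

Fix $m\le M$. The trial vector and its residual are

$$
z=\Sigma^{-1}v_{\le m},\qquad \rho=v-Az=v_{>m}-\frac1M\sum_kZ_kz.
$$

Put $W=z^\top Hz$. By Lemma 4, $|z|^2\lesssim\sum_{j\le m}j^{4\alpha-s-1}$ and $W\lesssim\sum_{j\le m}j^{-2\beta}$. Since $s<4\alpha$ and $\beta\ne\frac12$, it follows that

$$
\lambda_m^2|z|^2\lesssim m^{-s},\qquad \lambda_n\varepsilon_nW\lesssim\varphi(n)\quad(m\le n\le M).\tag{10}
$$

**Lemma 6.** *(a) We have $\mathbb E|P_m\rho|^2\lesssim\varphi(m)$ and $\operatorname{Var}(|P_m\rho|^2)\lesssim\varphi(m)^2/m$.*

*If $m\le n\le M/2$ and $u=\rho_{>n}$, then also:*

*(b) $\mathbb E|u|^2\gtrsim\varphi(n)$ and $\operatorname{Var}(|u|^2)\lesssim\varphi(n)^2/n$;*

*(c) $\mathbb E|P_m(A-\Sigma)u|^2\lesssim\lambda_m\lambda_n\varepsilon_n\varphi(n)$.*

*Proof of (a) and (b).* For (a), take $B=P_m$ and $n=m$. For (b), take $B=\Pi$, the projection onto the coordinates $j>n$. In both cases $\|BHB\|\le\lambda_n$, and (8) gives $\operatorname{Tr}(BHB)\lesssim M\lambda_n\varepsilon_n$. Write $\varphi=\varphi(n)$ and

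$$
B\rho=\bar v-\frac1M\sum_k\omega_k,\qquad \bar v=Bv_{>m},\qquad\omega_k=BZ_kz.
$$

The $\omega_k$ are independent copies of the centered vector $\omega=BZz$. Let $V$ be its covariance. By (9) and (10),

$$
|\bar v|^2\lesssim\varphi,\qquad
\operatorname{Tr}V\le(\mathbb E|\omega|^4)^{1/2}\lesssim M\varphi,\qquad
\|V\|\lesssim\lambda_nW\lesssim M\varphi/n.
$$

Therefore $\mathbb E|B\rho|^2=|\bar v|^2+\operatorname{Tr}V/M\lesssim\varphi$. Splitting $|B\rho|^2$ into its constant, linear, diagonal and off-diagonal parts in the $\omega_k$ gives

$$
\operatorname{Var}(|B\rho|^2)\lesssim\frac{\|V\||\bar v|^2}M+\frac{\mathbb E|\omega|^4}{M^3}+\frac{\|V\|\operatorname{Tr}V}{M^2}\lesssim\frac{\varphi^2}n.
$$

For the lower bound in (b), note that $|\bar v|^2\gtrsim n^{-s}$ and $\omega=\langle b,z\rangle\Pi b$. Sign symmetry removes the cross terms in $\langle b,z\rangle^2$. Keeping only $i=1$, where $z_1\asymp1$, Lemma 4 and (8) give

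$$
\operatorname{Tr}V=\sum_{j>n}\sum_{i\le m}z_i^2\,\mathbb E\,b(i)^2b(j)^2\gtrsim\sum_{j>n}\lambda_j\gtrsim M\lambda_n\varepsilon_n.
$$

*Proof of (c).* Keep $B=\Pi$. Write $P=P_m$ and $\Lambda=\lambda_m\lambda_n\varepsilon_n\varphi$, and note that $\operatorname{Tr}(PHP)\lesssim M\lambda_m\varepsilon_n$. Expand

$$
P(A-\Sigma)u=\frac1M\sum_kPZ_k\bar v-\frac1{M^2}\sum_{k\ne l}PZ_k\omega_l-\frac1{M^2}\sum_kPZ_k\omega_k.
$$

We bound the second moment of each term, using that $\bar v$ and $\omega$ are supported on $j>n$.

- By (9), the first term contributes $M^{-1}\mathbb E|PZ\bar v|^2\lesssim\lambda_m\varepsilon_n\lambda_n|\bar v|^2\lesssim\Lambda$.

- In the second term, summands with different unordered pairs $\{k,l\}$ are orthogonal in $L^2$. Applying (9) conditionally on $\omega_2$, its contribution is at most
$$
2M^{-2}\,\mathbb E|PZ_1\omega_2|^2\lesssim M^{-1}\lambda_m\varepsilon_n\lambda_n\operatorname{Tr}V\lesssim\Lambda.
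$$

- The third term contributes at most $M^{-2}|\mathbb E\,PZ\omega|^2+M^{-3}\mathbb E|PZ\omega|^2$. For each unit vector $y$, Cauchy–Schwarz and (9) give
$$
\langle y,\mathbb E\,PZ\omega\rangle^2\le\mathbb E|\Pi ZPy|^2\cdot\operatorname{Tr}V\lesssim(M\lambda_n\varepsilon_n\lambda_m)(M\varphi)=M^2\Lambda.
$$
Also $|PZ\omega|\lesssim|Pb|\,|\Pi b|^2|\langle b,z\rangle|+\lambda_n|\omega|$. Hölder's inequality, (9) and (10) then give
$$
\mathbb E|PZ\omega|^2\lesssim(M\lambda_m\varepsilon_n)(M\lambda_n\varepsilon_n)^2W+\lambda_n^2M\varphi\lesssim M^3\Lambda.\qquad∎
$$

### B.4 Proof of Proposition 2

Work on the event of Lemma 5. Part (a) is the trace estimate, and part (b) gives $a_1\gtrsim1$.

For $m\le M$, put $t=1/\lambda_m$ and $J=(I+tA)^{-1/2}$. Lemma 5(b) gives $I+tH\lesssim I+tA$, and hence

$$
J^2\lesssim(I+tH)^{-1}\preceq P_m^2.\tag{11}
$$

**Upper bound.** By Lemma 6(a) and Chebyshev's inequality, $|P_m\rho|^2>C\varphi(m)$ has probability $O(C^{-2}/m)$ for large $C$. These probabilities are summable over dyadic $m$. Thus, outside an event of probability $\delta/4$, (10) and (11) give

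$$
U:=\lambda_m|z|+|J\rho|\lesssim\sqrt{\varphi(m)}\qquad\text{for all dyadic }m\le M.
$$

For $x\ge0$, we have $xe^{-x}\le1$ and $e^{-x}\le(1+x)^{-1/2}$. Since $v=Az+\rho$,

$$
\sqrt{F(t)}\le|Ae^{-tA}z|+|e^{-tA}\rho|\le U\lesssim\sqrt{\varphi(m)}.\tag{12}
$$

**Lower bound.** Let $G(x)=(1-e^{-x})/x$, with $G(0)=1$, so that $(1+x)G(x)\le2$. Then

$$
e^{-tA}v-\rho=Ay,\qquad\text{where }y=e^{-tA}z-t\,G(tA)\rho,
$$

and $|J^{-1}y|\le|z|+2t|J\rho|\le2tU$. Take the inner product with $u=\rho_{>n}$, for which $\langle u,\rho\rangle=|u|^2$. This gives

$$
|u|\sqrt{F(t)}\ge|u|^2-2tU\,|JAu|.\tag{13}
$$

We use $n=\kappa m$ for dyadic $m\le\eta M$. The integer $\kappa\ge2$ and the number $\eta\le1/(2\kappa)$ will be chosen below, and until then no implied constant depends on them. By Lemma 6(b) with Chebyshev's inequality, and Lemma 6(c) with Markov's inequality, the bounds

$$
|u|^2\ge\tfrac12\mathbb E|u|^2\gtrsim\varphi(n),\qquad|P_m(A-\Sigma)u|^2\le\lambda_n^2\varphi(n)
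$$

hold at all these scales, except with probability at most a constant times

$$
\sum_{\text{dyadic }m\le\eta M}\Big(\frac1{\kappa m}+\kappa^{2\alpha}\varepsilon_{\kappa m}\Big)\lesssim\frac1\kappa+\kappa^{2\alpha}(\kappa\eta)^{2\mu}.\tag{14}
$$

When they hold, (11) gives $|JAu|\lesssim|\Sigma u|+|P_m(A-\Sigma)u|\lesssim\lambda_n|u|$. Also $t\lambda_n=\kappa^{-2\alpha}$ and $\varphi(\kappa m)\ge\kappa^{-\max(s,2\alpha)}\varphi(m)$. Thus (13) yields, for constants $c,C>0$,

$$
\sqrt{F(t)}\ge\Big(c\,\kappa^{-\max(s/2,\,\alpha)}-C\kappa^{-2\alpha}\Big)\sqrt{\varphi(m)}.
$$

Because $s<4\alpha$, the bracket is positive for all large $\kappa$. Fix $\kappa$ large and then $\eta$ small, so that the bracket is positive and the failure probability bounded in (14) is at most $\delta/4$. We obtain

$$
F(m^{2\alpha})\gtrsim\varphi(m)\qquad\text{for all dyadic }m\le\eta M.\tag{15}
$$

**All times.** The function $F$ is nonincreasing, and $\Phi$ changes by a bounded factor between consecutive dyadic scales. Together with $F(0)\asymp\Phi(0)\asymp\Phi(1)$, (12) gives $F\lesssim\Phi$ up to its last scale, and (15) gives $F\gtrsim\Phi$ up to its last scale.

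Both last scales satisfy $m\asymp M$, so $\Phi\asymp\mathcal A$ from those times onward. There the upper bound follows from monotonicity, and the lower bound from $F\ge L_\perp\gtrsim\mathcal A$. The total failure probability is at most $\delta$. ∎

## Appendix C. Analysis for Short Runs

**Goal.** We prove Proposition 3. This appendix is not used in the proof of Theorem 1.

Fix $\delta$ and work on the event of Proposition 2. By hypothesis $\psi=o(\nu^2)$, so (7) gives $\Psi(t)\lesssim\nu^2$.

**Drift term.** By (6), $t\gtrsim T/\nu$. Hence

$$
F(t)\lesssim\sum_kc_kT^{-q_k}\nu^{q_k}\le\sum_k\psi^{1-q_k/2}\nu^{q_k}=o(\nu^2).
$$

**Noise term.** Let $f(a)=\min(1,aN/h)$. From (6), $\xi_i\le2a_iT$ and $T/\nu\asymp N/h$, we get $\xi_i\lesssim\nu f(a_i)$.

The Taylor series of $\arcsin$ and the Schur product theorem give $K_\sigma=\frac\pi2(D^{-1}KD^{-1})\circ\Gamma$, where $\Gamma\succeq0$ has unit diagonal. By (3),

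$$
\nu_i=\frac\nu{\operatorname{Tr}A}\sum_jQ_{ij}a_j,\qquad Q_{ij}=(e_i\circ e_j)^\top\Gamma(e_i\circ e_j).
$$

The matrix $Q$ is symmetric, its entries are nonnegative, and its rows sum to one. Since $f$ is nondecreasing, $\sum_{i,j}Q_{ij}(a_i-a_j)(f(a_i)-f(a_j))\ge0$. Expanding this inequality gives

$$
\sum_i\nu_i\xi_i\lesssim\nu\sum_i\nu_if(a_i)\lesssim\frac{\nu^2}h\sum_ia_if(a_i).\tag{16}
$$

Split $a_i=|X^\top e_i|^2=a_i'+a_i''$ into the contributions of the coordinates $j\le N$ and $j>N$. Considering which part is larger shows that $a_if(a_i)\le2a_i'+4(N/h)(a_i'')^2$. Moreover,

$$
\sum_ia_i'=\sum_{j\le N}A_{jj},\qquad\sum_i(a_i'')^2\le\sum_{j,k>N}A_{jk}^2.
$$

Taking expectations over all sketches and using Lemma 4,

$$
\mathbb E\sum_ia_if(a_i)\lesssim N^{1-2\alpha}+\frac Nh\Big(\sum_{j>N}\lambda_j^2+\frac{h^2}M\Big)\lesssim N^{1-2\alpha}=o(h).
$$

Here we used $\sum_{j>N}\lambda_j^2\le hN^{-2\alpha}$, $h\asymp M^{1-2\alpha}$ and $N=o(M)$. By Markov's inequality, the right side of (16) is $o(\mathcal N)$ in probability. Since $\delta$ was arbitrary, $R/\mathcal N\to0$ in probability. ∎
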